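# Switches between two atoms given the transition counts: a Lee–Yang theorem for Euler tours

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Markov chain observed only at its visits to two atoms is a two-state secondary chain. The number $N$ of switches from one atom to the other (the larger of the two directional counts) can be read from a run. It can also be predicted from the chain fitted to the one-step transition counts of that run. We ask how far apart the two values can be. Suppose that the state space is countable, each atom is collapsed to one state, and both atoms are visited. We prove that, given the starting point and the transition counts, $N-1$ is distributed as a sum of independent Bernoulli variables. If $\Lambda$ is the prediction, the conditional mean of $N$ lies in $[\Lambda,\Lambda+1]$ and its conditional variance is at most $\Lambda$. Nothing is assumed about mixing, reversibility, the number of states or the length of the run. The proof rests on a Lee–Yang theorem for decompositions of an Eulerian digraph into trails. The Bernoulli representation can fail for three atoms, and also when one of the two sets is not an atom. In the latter case a concentration inequality still holds.

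**Keywords:** convergence diagnosis, secondary chain, atom, renewal set, transition counts, Euler tour, real-rooted polynomial.

## 1. Introduction

Many methods of convergence diagnosis for MCMC simulations compute one quantity in two ways and treat agreement as a good sign. To interpret such a method, one has to know how much agreement would appear even without convergence.

Romaniuk (2008) studies the *secondary chain*, which records the successive visits of a trajectory to two atoms or renewal sets. His heuristic method compares two estimators of its stationary distribution. One uses the transitions of the secondary chain, and the other uses the visit frequencies of the initial chain. For atoms and a single run, these estimators are close for a simple counting reason (see Lemma 3).

It is then natural to compare the *transition probabilities* of the secondary chain instead. They can be estimated directly, by counting switches between the atoms. They can also be computed from the chain fitted to all one-step transitions of the run. These estimators do use different information, since the first depends on where whole excursions end, while the second forgets the order of the steps. How large can their difference be, and what is its distribution?

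We answer this question conditionally on the transition counts. For every table of counts in which both atoms occur, the number of switches is distributed as one plus a sum of independent Bernoulli variables, and its mean is within one of the fitted value (Theorem 2). This has three consequences. Firstly, the two estimators agree once many switches have been seen, whether or not the chain is near stationarity. Secondly, their disagreement gives a finite-sample test of the Markov property which needs no simulation. Thirdly, for an irreducible recurrent chain the fitted switching probability has an error bound independent of the number of states.

Given its transition counts, a run is a uniformly random Euler tour of a directed multigraph. Our main tool is a zero-free region of the type found by Lee and Yang (1952), for a polynomial which enumerates decompositions of such a graph into trails (Theorem 1).

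Section 2 collects definitions and standard facts. In Section 3.1 we pass from runs to graphs, and in Section 3.2 we identify the fitted value as a mean. Section 3.3 contains the Lee–Yang theorem, Section 3.4 the law of the number of switches, and Section 3.5 the case of a single atom. Examples and counterexamples are in Section 4, and Section 5 concludes.

Conditioning on transition counts goes back to Whittle (1955). For occurrences of a fixed word, Cowan (1991) found the conditional mean, and Prum, Rodolphe and de Turckheim (1995) obtained asymptotically normal statistics for a fixed alphabet. Exact conditional tests for general statistics are carried out by simulation (see Besag and Mondal, 2013; Pethel and Hahs, 2014). Calvin and Nakayama (1998) rearrange a run at two regeneration states in order to reduce variance. Direct, fitted and conditionally averaged estimators of rewards are compared by Singh and Sutton (1996) and by Grünewälder and Obermayer (2011). Our Lemma 5 is an identity of the same kind as theirs.

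The closest result on zeros known to us is due to Borcea, Brändén and Liggett (2009), who show that independent random transpositions preserve stability of generating polynomials. This gives our Lemma 8 when every directed cycle of the graph meets an atom. The graph of a run usually has many other cycles, and the choices made at different vertices are then dependent. For graphs with all in- and out-degrees equal to two, these local choices form a skew-determinantal measure (see Anari, 2026). That description does not directly say where the trails end. We have not found Theorems 1–3 in the literature. Two devices in the proof of Theorem 1 are borrowed, and they are credited in Section 3.3.

## 2. Basic definitions and theorems

Let $X_0,X_1,\dots$ be a time-homogeneous Markov chain on a countable space $\mathcal X$, with transition matrix $P$ and an arbitrary starting point.

**Definition 1.** A set $\mathcal A\subset\mathcal X$ is an *atom* if the distribution $P(u,\cdot)$ is the same for all $u\in\mathcal A$.

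Replacing an atom by a single state preserves the Markov property. We always do this before counting transitions. Two disjoint atoms thus become two states $a$ and $b$.

A *graph* will mean a finite directed multigraph with labelled edges, possibly with loops, and without isolated vertices. It is *balanced* if at each vertex $v$ the in-degree and the out-degree have a common value $d_v$.

**Definition 2.** An *Euler tour* is a cyclic ordering of all edges in which the head of each edge is the tail of the next.

Every connected balanced graph has an Euler tour. The tours are counted by the BEST theorem (see van Aardenne-Ehrenfest and de Bruijn, 1951).

**Lemma 1.** *A balanced graph has $\tau\prod_v(d_v-1)!$ Euler tours, where $\tau$ is the number of spanning trees directed towards a fixed vertex.*

The following tail bound may be found in Boucheron, Lugosi and Massart (2013, Section 2.4).

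**Lemma 2.** *Let $\sigma^2,c\ge0$. If $\log\mathbb E e^{s(V-\mathbb EV)}\le \sigma^2s^2/(2(1-cs))$ for $0<s<1/c$, then for every $t>0$*
$$\Pr\left(V-\mathbb EV>\sqrt{2\sigma^2t}+ct\right)\le e^{-t}.$$

If $V$ is a sum of independent Bernoulli variables and $\mathbb EV=\mu$, then
$$\log \mathbb Ee^{s(V-\mu)}\le\mu(e^s-1-s),\qquad s\in\mathbb R. \tag{1}$$
Hence Lemma 2 applies to $V$ with $(\sigma^2,c)=(\mu,1/3)$, and to $-V$ with $(\sigma^2,c)=(\mu,0)$.

We also use Hurwitz's theorem. On a connected open subset of $\mathbb C^k$, a locally uniform limit of zero-free holomorphic functions is either zero-free or identically zero.

## 3. Conditional law of the number of switches

### 3.1. The secondary chain and the graph of a run

Fix $n$ and put
$$C(u,v)=\#\{0\le i<n: X_i=u,\ X_{i+1}=v\},\qquad d_v=\#\{0\le i\le n:X_i=v\}.$$
Let $\mathcal C$ be the $\sigma$-field generated by $X_0$ and the table $C$. It determines $X_n$ and all $d_v$. Until the end of Section 3.4 we work on the event $\{d_a\ge1,\ d_b\ge1\}$, which belongs to $\mathcal C$.

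Deleting from $X_0,\dots,X_n$ all terms other than $a$ and $b$ leaves the secondary sequence $Y_1,\dots,Y_m$. Denote its transition counts by $m_{aa},m_{ab},m_{ba},m_{bb}$. The direct estimators of its transition probabilities are
$$\hat\alpha=\frac{m_{ab}}{m_{aa}+m_{ab}},\qquad \hat\beta=\frac{m_{ba}}{m_{ba}+m_{bb}}.$$
The counts $m_{ab}$ and $m_{ba}$ differ by at most one. The *number of switches* is
$$N=\max(m_{ab},m_{ba}). \tag{2}$$
Equivalently, $N$ counts the changes from $a$ to $b$ when $Y_1,\dots,Y_m$ is read cyclically.

**Lemma 3.** *We have $|d_a\hat\alpha-N|\le1$ and $|d_b\hat\beta-N|\le 1$ whenever the respective estimator is defined. If $N\ge2$, then*
$$\left|\frac{\hat\beta}{\hat\alpha+\hat\beta}-\frac{d_a}{d_a+d_b}\right|\le\frac1{4(N-1)}. \tag{3}$$

*Proof.* By symmetry assume $Y_m=a$. Then $m_{ba}=N$, $m_{ab}\in\{N-1,N\}$, $\hat\beta=N/d_b$ and $\hat\alpha=m_{ab}/(d_a-1)$. The first claim follows from $d_a\hat\alpha=m_{ab}+\hat\alpha$.

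Since $d_a\ge N$, the ratio
$$\frac{\hat\beta/\hat\alpha}{d_a/d_b}=\frac N{m_{ab}}\left(1-\frac1{d_a}\right)$$
lies between $(N-1)/N$ and $N/(N-1)$. Its logarithm is therefore at most $1/(N-1)$ in absolute value. The derivative of $e^s/(1+e^s)$ is at most $1/4$, which gives (3). ∎

The left side of (3) is the statistic (57) of Romaniuk (2008), computed for atoms from one run. The bound holds for every sequence, random or not.

The *graph of the run* $D$ has the visited states as vertices. It has $C(u,v)$ edges from $u$ to $v$, and one additional *closing edge* from $X_n$ to $X_0$. It is connected and balanced, with degrees $d_v$. The *fitted chain* is the random walk which leaves each vertex of $D$ along a uniformly chosen edge. Apart from the closing edge, this is the maximum likelihood estimator of $P$.

Let $\tilde\alpha$ be the probability that the fitted chain, started at $a$, reaches $b$ before returning to $a$. Define $\tilde\beta$ symmetrically. The predicted number of switches is
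$$\Lambda=d_a\tilde\alpha>0. \tag{4}$$
It is $\mathcal C$-measurable and is found by solving one linear system.

**Definition 3.** Let $D$ be a connected balanced graph and let $T$ be a nonempty set of vertices, called *terminals*. A *routing* assigns to each vertex outside $T$ a bijection from its incoming edges to its outgoing edges. Following these bijections partitions the edges into *trails*, which run from a terminal to a terminal with no terminal in between, and closed *circuits*, which avoid $T$. A routing is *acyclic* if it has no circuits. We write $\mathcal R$ for the set of acyclic routings.

A trail may visit a vertex many times. Every Euler tour induces an acyclic routing, so $\mathcal R\neq\emptyset$. For $T=\{a,b\}$, let $N(r)$ be the number of trails of $r$ which lead from $a$ to $b$, and put
$$G(x)=\frac1{|\mathcal R|}\sum_{r\in\mathcal R}x^{N(r)}. \tag{5}$$

**Lemma 4.** *For the graph of the run, $\mathbb E(x^N\mid\mathcal C)=xG'(x)/G'(1)$.*

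*Proof.* All paths with the given starting point and counts have the same probability $\prod P(u,v)^{C(u,v)}$. Removing the closing edge from an Euler tour of $D$ gives such a path, and each path arises from $\prod C(u,v)!$ tours. Given $\mathcal C$, the run may therefore be generated from a uniform Euler tour. If $r$ is the routing of this tour, then $N=N(r)$.

Fix $r\in\mathcal R$ and replace each trail by one edge. This gives a balanced graph on $\{a,b\}$ with $N(r)$ edges in each direction between the two vertices. Its Euler tours correspond to the tours of $D$ which induce $r$. By Lemma 1 there are $N(r)(d_a-1)!(d_b-1)!$ of them. So $r$ has probability proportional to $N(r)$. ∎

### 3.2. The fitted value as a mean

**Lemma 5.** *For every connected balanced graph with terminals $a,b$, we have $G'(1)=d_a\tilde\alpha=d_b\tilde\beta$.*

*Proof.* Choose $r$ uniformly from $\mathcal R$. Call an edge red if its trail starts at $a$. We claim that the probability that an edge is red depends only on its tail. For the tails $a$ and $b$ it equals $1$ and $0$, respectively.

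Fix $v\notin T$ and condition on the bijections at all other non-terminal vertices. They join the edges into pieces, and the pieces meeting $v$ are of three kinds: *entries* from $T$ to $v$, *returns* from $v$ to $v$, and *exits* from $v$ to $T$. Let $k\ge1$ be the number of entries. The bijection at $v$ is uniform among those which close no circuit of returns. This set of bijections is invariant under permutations of the entries. Hence a given edge leaving $v$ lies on the trail of any given entry with probability $1/k$. Its conditional probability of being red is thus the fraction of entries which start at $a$. This proves the claim.

Write $g(u)$ for the probability that an edge with tail $u$ is red. Let $h(u)$ be the probability that the walk started at $u$ hits $b$ before $a$, with $h(a)=0$ and $h(b)=1$. Telescoping along the red trails gives
$$N(r)=\sum_{e\text{ red}}\bigl(h(\operatorname{head}e)-h(\operatorname{tail}e)\bigr).$$
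Therefore
$$G'(1)=\sum_u g(u)\sum_{e:\ \operatorname{tail}e=u}\bigl(h(\operatorname{head}e)-h(u)\bigr).$$
The inner sum vanishes for $u\notin T$ and equals $d_a\tilde\alpha$ for $u=a$. Since $g(a)=1$ and $g(b)=0$, we get $G'(1)=d_a\tilde\alpha$. The number of trails from $b$ to $a$ is also $N(r)$, so the second equality follows by symmetry. ∎

### 3.3. A Lee–Yang theorem for trails

We begin with two elementary lemmas. The first is the representation of a uniform permutation by independent swaps, as used by Marcus, Spielman and Srivastava (2018).

**Lemma 6.** *A uniform permutation of $\{1,\dots,d\}$ is distributed as a product of independent factors, each of which is either a fixed transposition or the identity.*

*Proof.* For $1\le j<d$, let $\tau_j$ equal $(j\ d)$ with probability $1/(d-j+1)$, and the identity otherwise, independently. Then $\tau=\tau_{d-1}\cdots\tau_1$ sends $d$ to a uniform point. If $\sigma$ is an independent uniform permutation fixing $d$, then $\tau\sigma$ is uniform. Apply induction to $\sigma$. ∎

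The second lemma allows us to average a determinant in which each random variable causes two rank-one changes. Kyng, Luh and Song (2020, Proposition 3.3) use this idea for Hermitian matrices. We need a version for the unit disc.

**Lemma 7.** *Let $f(s_1,\dots,s_k)$ be a complex polynomial of degree at most two in each variable, with no zero satisfying $|s_1|,\dots,|s_k|\le1$. If $\xi_1,\dots,\xi_k$ are independent variables with values in $\{-1,1\}$, then $\mathbb Ef(\xi_1,\dots,\xi_k)\ne0$.*

*Proof.* For $k=1$, write $f(s)=f(0)(1-\lambda_1s)(1-\lambda_2s)$ with $|\lambda_1|,|\lambda_2|<1$. Both numbers $(1-\lambda_j)/(1+\lambda_j)$ have positive real part. Their product $f(1)/f(-1)$ is therefore not in $(-\infty,0]$. Hence $pf(1)+(1-p)f(-1)\neq0$ for all $p\in[0,1]$.

For general $k$, apply this to $s_k$ with the other variables fixed in the closed unit disc. It shows that $\mathbb Ef(s_1,\dots,s_{k-1},\xi_k)$ again satisfies the assumptions, and induction completes the proof. ∎

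Call an edge *initial* if its tail is a terminal, and *final* if its head is a terminal. Each trail has exactly one edge of each kind, and the two may coincide. Given edge variables $x_e$, write $x_\gamma=\prod_{e\in\gamma}x_e$ for a trail or circuit $\gamma$, and let $|\gamma|$ be its number of edges.

**Theorem 1.** *Let $D$ be a connected balanced graph with any nonempty set of terminals. The polynomial*
$$Z(x)=\sum_{r\in\mathcal R}\ \prod_{\gamma\text{ trail of }r}(1+x_\gamma) \tag{6}$$
*is nonzero whenever $|x_e|\le1$ for all edges and $|x_e|<1$ for all initial edges.*

*Proof.* **Step 1: a determinant for one routing.** Let $E$ be the set of edges and let $r$ be any routing, acyclic or not. Define a matrix $R$ on $\mathbb C^E$ by $R\delta_e=\delta_{e'}$ if $r$ sends $e$ to $e'$, and $R\delta_e=0$ if $e$ is final. Let $J_0$ and $J_1$ be the coordinate projections on the initial and the final edges, respectively. For $0<\rho<1$ define, on $\mathbb C^E\oplus\mathbb C^E$,
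$$U_r=\begin{pmatrix}R&-J_0\\ J_1&R^{\top}\end{pmatrix},\qquad W=\rho\begin{pmatrix}\operatorname{diag}(x_e)&0\\0&I\end{pmatrix}.$$

The matrix $U_r$ is a signed permutation matrix. It moves forward along a trail in the first copy of $E$ and passes to the second copy at the final edge. It then moves backward along the same trail, and returns to the first copy at the initial edge with the sign $-1$. Thus each trail $\gamma$ gives one cycle of $WU_r$, of weight $-\rho^{2|\gamma|}x_\gamma$. Each circuit $c$ gives one cycle in each copy, with weights $\rho^{|c|}x_c$ and $\rho^{|c|}$. Hence
$$\det(I-WU_r)=\prod_{\text{trails }\gamma}\bigl(1+\rho^{2|\gamma|}x_\gamma\bigr)\prod_{\text{circuits }c}\bigl(1-\rho^{|c|}x_c\bigr)\bigl(1-\rho^{|c|}\bigr). \tag{7}$$

**Step 2: averaging over all routings.** Let $F_\rho(x)$ be the average of (7) over all routings. We show that
$$F_\rho(x)\ne0\quad\text{whenever all }|x_e|\le1. \tag{8}$$

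Fix a routing $r_0$ with matrix $R_0$. A uniform routing has matrix $\Pi R_0$, where $\Pi$ permutes the outgoing edges of each non-terminal vertex uniformly and independently. Since $\Pi$ fixes the initial edges, $\Pi J_0\Pi^\top=J_0$, and so
$$U_r=\begin{pmatrix}\Pi&0\\0&I\end{pmatrix}U_{r_0}\begin{pmatrix}I&0\\0&\Pi^{\top}\end{pmatrix}.$$
By Lemma 6 we may write $\Pi=Q_1(\xi_1)\cdots Q_k(\xi_k)$ with independent signs $\xi_j$. Here
$$Q_j(s)=I-(1-s)q_jq_j^{\top},\qquad q_j=(\delta_{e_j}-\delta_{e'_j})/\sqrt2,$$
for fixed pairs of distinct edges $e_j,e_j'$. Indeed, $Q_j(1)=I$, and $Q_j(-1)$ exchanges these two edges. Put
$$M(s)=W\begin{pmatrix}Q_1(s_1)\cdots Q_k(s_k)&0\\0&I\end{pmatrix}U_{r_0}\begin{pmatrix}I&0\\0&Q_k(s_k)\cdots Q_1(s_1)\end{pmatrix}$$
and $f(s)=\det(I-M(s))$. Then $F_\rho(x)=\mathbb Ef(\xi)$.

For $|s_j|\le1$ the matrix $Q_j(s_j)$ has Euclidean operator norm at most one. Thus $\|M(s)\|\le\rho<1$, and $f$ has no zero in the closed unit polydisc.

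Each $s_j$ occurs in two factors of $M$. Give these two occurrences separate variables. In either variable, $M$ is affine with a coefficient of rank at most one, so the determinant is affine in that variable. Hence $f$ has degree at most two in $s_j$, and Lemma 7 gives (8).

**Step 3: removing the circuits.** Let $x$ be as in the theorem. Choose $\kappa>1$ such that $\kappa|x_e|\le1$ for all initial edges. For $|\zeta|<\kappa$, let $x(\zeta)$ be obtained by multiplying the variables of the initial edges by $\zeta$. By (8), the polynomial $\zeta\mapsto F_\rho(x(\zeta))$ has no zero in this disc.

As $\rho\uparrow1$, the last factor in (7) removes every routing which has a circuit. So these polynomials converge coefficientwise to a positive multiple of $Z(x(\zeta))$. The limit is not identically zero, because $Z(x(0))=|\mathcal R|>0$. By Hurwitz's theorem it is nonzero at $\zeta=1$. ∎

We next keep only the information about where the trails end.

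**Lemma 8.** *Let $E_0$ be a set of initial edges. For $r\in\mathcal R$, let $L(r)$ be the set of final edges of the trails which begin in $E_0$. Then*
$$H(w)=\sum_{r\in\mathcal R}\prod_{e\in L(r)}w_e$$
*is nonzero whenever all $w_e$ lie in one open half-plane whose boundary contains $0$.*

*Proof.* Attach a number $z_e$ to each initial edge and a number $w_e$ to each final edge, all with positive real parts. Define $x_e$ as the product of the factor $(1-z_e)/(1+z_e)$, present if $e$ is initial, and the factor $(w_e-1)/(w_e+1)$, present if $e$ is final. An empty product equals $1$. For a trail $\gamma$ with initial edge $e$ and final edge $e'$,
$$1+x_\gamma=\frac{2(z_e+w_{e'})}{(1+z_e)(1+w_{e'})}.$$
Neither the number of trails nor the product of the denominators depends on the routing. Theorem 1 therefore gives
$$\sum_{r\in\mathcal R}\prod_{\gamma}\bigl(z_{\operatorname{first}(\gamma)}+w_{\operatorname{last}(\gamma)}\bigr)\ne0. \tag{9}$$

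Put $z_e=\eta>0$ on $E_0$, and $z_e=1/\eta$ on the remaining $l$ initial edges. Multiplied by $\eta^l$, the sum (9) tends to $H(w)$ as $\eta\downarrow0$. Since $H$ is not the zero polynomial, Hurwitz's theorem proves the claim for the right half-plane. As $H$ is homogeneous, this half-plane may be rotated. ∎

In the terminology of Borcea, Brändén and Liggett (2009), Lemma 8 says that $L(r)$ is strongly Rayleigh when $r$ is uniform on $\mathcal R$.

### 3.4. Probability bounds

**Theorem 2.** *Consider a run of a Markov chain on a countable space which visits both of the states $a$ and $b$. There are $\mathcal C$-measurable $k<\min(d_a,d_b)$ and $p_1,\dots,p_k\in(0,1]$ such that*
$$\mathbb E(x^N\mid\mathcal C)=x\prod_{j=1}^k(1-p_j+p_jx). \tag{10}$$
*Moreover,*
$$\Lambda\le\mathbb E(N\mid\mathcal C)\le\Lambda+1,\qquad \operatorname{Var}(N\mid\mathcal C)\le\Lambda. \tag{11}$$
*For every $t>0$, with conditional probability at least $1-2e^{-t}$,*
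$$\Lambda-\sqrt{2\Lambda t}\ \le\ N\ \le\ \Lambda+1+\sqrt{2\Lambda t}+t/3. \tag{12}$$

*Proof.* Let $x\notin(-\infty,0]$. The numbers $x$ and $1$ lie in a common open half-plane with $0$ on its boundary. Apply Lemma 8 with $T=\{a,b\}$ and with $E_0$ the set of edges leaving $a$. Take $w_e=x$ on the edges entering $b$ and $w_e=1$ on the edges entering $a$. This gives $G(x)\ne0$.

Thus all zeros of $G$ are real and nonpositive. By Rolle's theorem the same holds for $G'$, which is not the zero polynomial because $G'(1)=\Lambda$ by Lemma 5. Factorizing $G'(x)/G'(1)$ in Lemma 4 gives (10). The bound on $k$ follows from $N\le\min(d_a,d_b)$.

Let $N_0$ have generating function $G$. It is also a sum of independent Bernoulli variables, so $\operatorname{Var}N_0\le\mathbb EN_0=\Lambda$. By Lemma 4,
$$\mathbb E(N\mid\mathcal C)=\frac{\mathbb EN_0^2}{\Lambda}=\Lambda+\frac{\operatorname{Var}N_0}{\Lambda}\in[\Lambda,\Lambda+1].$$
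Hence $N-1$ is conditionally a Bernoulli sum with mean $\mu\in[\Lambda-1,\Lambda]$. Its variance is at most $\mu$, which proves (11). Inequality (12) follows from (1) and Lemma 2. ∎

By (10), the conditional law of $N$ is log-concave. By the Berry–Esseen theorem, its normal approximation has error $O(\operatorname{Var}(N\mid\mathcal C)^{-1/2})$, with an absolute constant. Combining (12) with Lemmas 3 and 5 answers the question of Section 1.

**Corollary 1.** *Suppose that both atoms are visited at least twice. With conditional probability at least $1-2e^{-t}$,*
$$\max\left(\left|\frac{\hat\alpha}{\tilde\alpha}-1\right|,\ \left|\frac{\hat\beta}{\tilde\beta}-1\right|\right)\le\sqrt{\frac{2t}{\Lambda}}+\frac{2+t/3}{\Lambda}. \tag{13}$$

We can also compare the fitted value $\tilde\alpha$ with the true probability $\alpha$ that the chain, started at $a$, reaches $b$ before returning.

**Corollary 2.** *Suppose that the chain is irreducible and recurrent. Fix $0<\delta\le1$ and $t>0$. The probability that both atoms are visited and*
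$$|\tilde\alpha-\alpha|>\delta(\tilde\alpha+\alpha)+\frac{2t/\delta+2}{d_a} \tag{14}$$
*is at most $4e^{-t}$.*

*Proof.* We have $e^s-1-s\le s^2$ for $|s|\le1$. By (1), (10) and Markov's inequality,
$$|N-\Lambda|\le\delta\Lambda+t/\delta+1$$
outside an event of conditional probability at most $2e^{-t}$.

Let $V_j$ count how many of the first $j$ excursions from $a$ visit $b$. The summands are independent Bernoulli variables with mean $\alpha$. By (1), the sequences $\exp(\pm\delta(V_j-\alpha j)-\delta^2\alpha j)$ are nonnegative supermartingales. The maximal inequality shows that, with probability at least $1-2e^{-t}$,
$$|V_j-\alpha j|\le\delta\alpha j+t/\delta\quad\text{for all }j.$$
Read cyclically, the run consists of its $d_a-1$ complete excursions from $a$ and one more piece. So $N-V_{d_a-1}\in\{0,1\}$, and
$$|N-\alpha d_a|\le\delta\alpha d_a+t/\delta+1.$$
Add the two bounds and divide by $d_a$. ∎

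Thus, for small $\delta$ and $t\ge1$, the relative error of $\tilde\alpha$ is $O(\delta)$ once $\Lambda\ge t/\delta^2$. This is so even when most rows of $P$ are estimated from very few observations.

### 3.5. One atom and an arbitrary set

Now let $a$ be an atom, and let $\mathcal B\subset\mathcal X\setminus\{a\}$ be any set. The states of $\mathcal B$ remain distinct in the table $C$. Suppose that $a$ is visited. Cut the cyclically closed run at its visits to $a$, and let $K$ be the number of pieces which visit $\mathcal B$. This is the count (2) for the pair $a,\mathcal B$.

**Theorem 3.** *The polynomial $\mathbb E(x^K\mid\mathcal C)$ has no zero with $\operatorname{Re}x>1/2$. If $\mu=\mathbb E(K\mid\mathcal C)$, then for every $t>0$*
$$\Pr\left(|K-\mu|>\sqrt{6\mu t}+t\ \middle|\ \mathcal C\right)\le2e^{-t}. \tag{15}$$

*Proof.* Take $T=\{a\}$. Each acyclic routing is induced by $(d_a-1)!$ Euler tours. As in Lemma 4, the run may be generated from a uniform tour, whose routing is now uniform on $\mathcal R$.

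In Theorem 1 put $x_e=\zeta$ on edges leaving $a$, $x_e=0$ on edges with tail in $\mathcal B$, and $x_e=1$ elsewhere. A trail contributes the factor $1$ if it visits $\mathcal B$, and $1+\zeta$ otherwise. Hence
$$\mathbb E\bigl((1+\zeta)^{d_a-K}\mid\mathcal C\bigr)\ne0\qquad\text{for }|\zeta|<1.$$
The map $\zeta\mapsto1/(1+\zeta)$ takes this disc onto the half-plane $\operatorname{Re}x>1/2$, which proves the first claim.

Write $\mathbb E(x^K\mid\mathcal C)=\prod_j(1+\theta_j(x-1))$, where $1-1/\theta_j$ runs over the zeros. Then $\sum_j\operatorname{Re}\theta_j=\mu$. The first claim gives $\operatorname{Re}(1/\theta_j)\ge1/2$, that is, $|\theta_j|^2\le2\operatorname{Re}\theta_j$. For real $y$ it follows that
$$|1+\theta_jy|^2\le\exp\bigl(2(y+y^2)\operatorname{Re}\theta_j\bigr).$$
Taking $y=e^s-1$ with $|s|<1$, we obtain
$$\log\mathbb E\bigl(e^{s(K-\mu)}\mid\mathcal C\bigr)\le\mu(e^{2s}-e^s-s)\le\mu\sum_{j\ge2}\frac{2^j-1}{j!}|s|^j\le\frac{3\mu s^2}{2(1-|s|)}.$$
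Apply Lemma 2 to $K$ and to $-K$. ∎

## 4. Examples of application

### 4.1. Two atoms

Consider a chain on $\{a,b,v,c\}$ with a small parameter $\eta>0$. From $a$ and from $b$ it moves to $v$. From $v$ it moves to $c$ with probability $\eta$, and otherwise to $a$ or $b$ with equal probabilities. From $c$ it moves to $v$ with probability $\eta^2$, and otherwise stays. The stationary probability of $c$ is $1/(1+2\eta-\eta^2)$. A run from $a$ misses $c$ with probability at least $1-n\eta$, so it is far from stationarity when $n\eta$ is small.

Suppose that the run misses $c$ and ends at $v$. Then $\Lambda=d_ad_b/(d_a+d_b)$, and Lemma 4 gives the classical distribution of the number of runs on a circle,
$$\Pr(N=j\mid\mathcal C)\propto j\binom{d_a}{j}\binom{d_b}{j}.$$
For $d_a=d_b=5000$ we have $\Lambda=2500$. Taking $t=5$ in (12), we get $2342\le N\le2660$ with conditional probability above $0.98$. The two estimators agree, although the run has missed a state carrying almost all the stationary mass.

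The periodic sequence $avbv\,avbv\dots$ of the same length has the same table of counts, but $N=5000$. It violates (12), so the Markov hypothesis is rejected. Such a sequence arises when a sampler has a direction variable which is not recorded. In general, rejecting when both atoms are visited and (12) fails gives a test of level at most $2e^{-t}$.

### 4.2. Two renewal sets

Let $\mathcal A_1,\mathcal A_2$ be disjoint subsets of the countable space $\mathcal X$. Suppose that $P(u,\cdot)\ge\epsilon_j\nu_j(\cdot)$ for $u\in\mathcal A_j$, where $0<\epsilon_j<1$ and $\nu_j$ is a probability distribution. In the splitting construction (see Athreya and Ney, 1978; Nummelin, 1978), a coin with success probability $\epsilon_j$ is tossed at each visit to $\mathcal A_j$. After a success the next state is drawn from $\nu_j$, and after a failure it is drawn from the residual kernel.

Record a successful visit to $\mathcal A_1$ as $a$, a successful visit to $\mathcal A_2$ as $b$, and every other term as itself. The recorded sequence is a Markov chain on $\mathcal X\cup\{a,b\}$. Theorem 2 and its corollaries apply to its transition counts, under the assumptions stated there.

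### 4.3. Limits of the results

Every connected balanced graph is the graph of a run of its own random walk: cut an Euler tour at any edge. It is therefore enough to give examples of graphs.

*Up to a shift, every Bernoulli sum appears in the limit.* Take an undirected network with effective resistance $R$ between two vertices $u$ and $v$. Any rational $R\ge0$ can be obtained, from parallel paths or by taking $u=v$. Attach $a$ to $u$ and $b$ to $v$ by single edges, and replace every edge by two opposite directed edges. Here $d_a=d_b=1$, so Lemma 5 gives $G(x)=1-q+qx$ with $q=1/(2+R)$. Exchanging the heads of the edges $u\to a$ and $v\to b$ replaces $q$ by $1-q$. Thus every rational $q\in(0,1)$ occurs.

Glue $k$ such graphs at $a$ and $b$, and add $l$ pairs of edges $a\to b$, $b\to a$. Then
$$G(x)=x^l\prod_{j=1}^k(1-q_j+q_jx).$$
By Lemma 4, as $l\to\infty$ the law of $N-l$ tends to that of a sum of independent Bernoulli variables with means $q_j$.

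If instead $l=0$ and all $q_j=\lambda/k$ for a rational $\lambda>0$, then $\Lambda=\lambda$ and $N-1$ is binomial with parameters $k-1$ and $\lambda/k$. Letting $k\to\infty$ shows that both upper bounds in (11) are sharp. The lower bound is attained by the run $abab\dots ab$.

*Three atoms.* Let $a,b,c$ be the special states. Exactly five runs start at $a$ and use each of the transitions $au,av,bu,cv,ub,uc,va,vb$ once:
$$aubucvavb,\quad avbucvaub,\quad avaubucvb,\quad aucvavbub,\quad avaucvbub.$$
After $u$ and $v$ are deleted, they contain $2,2,1,1,0$ transitions from $a$ to $b$. The polynomial $1+2x+2x^2$ has non-real zeros. So a transition count of a three-state secondary chain need not be a Bernoulli sum.

*A set which is not an atom.* Let $\mathcal B=\{b_1,b_2,b_3\}$. Take the edges $a\to v_j$, $v_j\to a$, $b_j\to v_j$ and $v_j\to b_{j+1}$, with indices modulo $3$. At $v_j$, a routing sends the edge from $a$ either back to $a$ or on to $b_{j+1}$. For $T=\{a\}$, it is acyclic exactly when the second choice is made at least once, and $K$ is the number of such choices. Hence
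$$\mathbb E(x^K\mid\mathcal C)=x(3+3x+x^2)/7,$$
which has non-real zeros. The first claim of Theorem 3 therefore cannot be strengthened to real-rootedness.

## 5. Concluding remarks

For a chain on a countable space with two visited atoms, the one-step transition counts determine the number of switches up to the fluctuation of a sum of independent Bernoulli variables. Consequently, the direct and the fitted descriptions of the secondary chain, computed from the same run, agree as soon as many switches are observed. This agreement supports the Markov model of the recorded output, but it does not show that the run has converged. The statement does not concern comparisons between separate runs, which Romaniuk (2008) also suggests.

Two questions remain open. We have no efficient method for computing the numbers $p_j$ in (10), or the exact conditional variance. Such a method would narrow the interval (12). We also have no analogue of the formula (4) for the conditional mean in Theorem 3.
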